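# Optimally Expanding Pulse Trains for Time-of-Flight Mass Spectrometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-pulse time-of-flight mass spectrometer convolves a $k$-sparse spectrum of length $n$ with a binary pulse train. Moore, Massimino, and Davenport showed that a random train of length about $k^3\log(n/k)$, pulsing at a rate of order $1/k$, gives an expander graph. We ask how well *any* pulse train can expand. On sufficiently long spectra, the commutativity of addition limits the expansion of $d$ pulses to a staircase $d, d/2, d/3,\dots$, which descends as the sparsity passes $d,d^2,\dots$. For $k$ at most a fixed power of $d$, and $d$ large, we construct a train of length $O(dk)$ that attains this limit, up to any fixed relative error, at all sparsities up to $k$. For fixed $\epsilon,\alpha\in(0,1)$ and $k\le n^\alpha$, we show that the shortest nontrivial train giving a $(k,\epsilon)$-expander has length of order $\min\{n,k^{1+1/h}\}$, where $h=\lceil\epsilon/(1-\epsilon)\rceil$. We also show that for every fixed $h$, a train of length $O(k^{1+1/h})$ and rate $\Omega(1/k)$ satisfies RIP-1 with distortion $2^h$, for all $n$. Stable recovery thus remains possible at lengths where lossless expansion is not.**

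## I. INTRODUCTION

In time-of-flight mass spectrometry (TOFMS), an electric pulse launches a packet of ions, and each species is identified by its travel time. Firing again before the previous packet has landed saves time, but lets different species reach the detector together [1], [2]. Moore, Massimino, and Davenport [1] control these collisions by treating the sensing matrix as a bipartite graph. They prove that a Bernoulli train of length $\Omega(k^3\log\frac nk)$ and rate below a constant times $\epsilon/k$ gives a $(k,\epsilon)$-expander with high probability. For small $\epsilon$, this yields the $\ell_1$ restricted isometry property (RIP-1) and stable recovery [3].

Some collisions cannot be designed away. If pulses are fired at times $u$ and $u'$, then species with flight times $u'$ and $u$ collide, because $u+u'=u'+u$. More generally, if the flight times are all the sums of $j$ pulse times, a typical arrival time is shared by $j+1$ species. In this paper we ask whether, for a well-chosen train, these are essentially the *only* collisions, even at a pulse rate of order $1/k$. We show that they are. This determines the best possible expansion, and it gives RIP-1 by a route that does not require collisions to be rare.

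The closest earlier tools stop short of this. Bounds on pairwise overlaps, as in [1], are informative only when $k$ is at most of the order of the number $d$ of pulses. In that range Sidon sets of length $O(d^2)$ [4] already expand optimally. For $k\ll d^h$, Weil's bound for the moment curve in dimension $h+1$ and Tanner's spectral inequality [5] give expansion about $d/h^2$. We obtain $d/h$, which is sharp when $d^{h-1}\ll k\ll d^h$. Restricted isometry results for random convolutions, such as [6], concern the $\ell_2$ norm and dense signed filters. In additive combinatorics, the function we optimize is Ruzsa's impact function [7]. Macaulay's theorem [8], which evaluates our limit, was applied to iterated sumsets in [9].

Our main tool is the polynomial method. We borrow the minimal-degree argument from the joints problem [10], and the use of high-order tangency from the flecnode method for curves in three-space [11]–[13]. Wronskians are used much as in [14].

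## II. A SUMSET MODEL OF MULTI-PULSE TOFMS

Let $a\in\{0,1\}^m$ be the pulse train, $P\subset\mathbb Z$ its support, $d=|P|$, and $p=d/m$ its rate. The sensing matrix $A$ is defined by $Ax=a*x$ for $x\in\mathbb R^n$. A set $S$ of columns meets $|S+P|$ rows, so the expander condition of [1] reads
$$A\in\mathcal E(k,\epsilon)\iff |S+P|\ge(1-\epsilon)d|S|\quad\forall S\subseteq\{1,\dots,n\},\ |S|\le k.$$
This holds automatically when $d\le1/(1-\epsilon)$. We call the train *nontrivial* otherwise.

An *arrival* of $S$ is a pair $(s,u)\in S\times P$, and its *time* is $s+u$. Two distinct arrivals *collide* if their times agree. We write $jP$ for the set of sums of $j$ pulses, with $0P=\{0\}$.

Our benchmark is a system in which the pulses satisfy no relation except commutativity. Let $d\ge2$. For a set $F$ of monomials of equal degree in $X_1,\dots,X_d$, put $F^+=\bigcup_iX_iF$, and define
$$M_d(\ell)=\min_{|F|=\ell}|F^+|.$$
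This function is nondecreasing. It is also subadditive, since multiplying two sets by suitable powers of $X_1$ and $X_2$ makes them disjoint and of equal degree.

Macaulay's theorem [8] states that, in each degree, initial segments of the lexicographic order minimize $|F^+|$. Let $F_{j,t}$ be the set of monomials of degree $j$ divisible by one of $X_1,\dots,X_t$. Multiplied by any power of $X_1$, it is such a segment, and $F_{j,t}^+=F_{j+1,t}$. Since $|F_{j,t}|=\binom{d+j-1}{j}-\binom{d-t+j-1}{j}$, for fixed $j$ and $d\to\infty$ we obtain
$$M_d(\ell)\sim\begin{cases}d\ell/j&\text{if } d^{j-1}\ll\ell\ll d^j,\\[2pt] \big(1-(1-w)^{1+1/j}\big)\dfrac{d^{j+1}}{(j+1)!}&\text{if }\ell\sim w\dfrac{d^j}{j!},\ 0<w\le1.\end{cases}\tag{1}$$
The first line is the staircase, and the second describes the passage between its steps.

## III. SENSING MATRIX AS AN OPTIMAL EXPANDER

We now show that this benchmark is both unbeatable and attainable.

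**Theorem 1.** *Fix an integer $h\ge1$ and $\delta\in(0,1)$. There is $C=C(h,\delta)$ such that, for all positive integers $d,k$ with $Ck\le d^h$, some train with $d$ pulses and length $m\le Cdk$ has the following properties.*

*(a) Every $S\subset\mathbb Z$ with $|S|\le k$ satisfies*
$$|S+P|\ge(1-\delta)\max\{M_d(|S|),\ d|S|/h\}.$$

*(b) For every $n$ and every $k$-sparse $x\in\mathbb R^n$,*
$$2^{-h}d\|x\|_1\le\|Ax\|_1\le d\|x\|_1.$$

*Conversely, for every set $P$ of $d\ge2$ integers and every $\ell$, some $S\subset\mathbb Z$ of size $\ell$ has $|S+P|\le M_d(\ell)$.*

**Theorem 2.** *Fix $\epsilon,\alpha\in(0,1)$ and put $h=\lceil\epsilon/(1-\epsilon)\rceil$. There are $c,C>0$ such that the following holds for $1\le k\le n^\alpha$, with $m_*=\min\{n,k^{1+1/h}\}$. Every nontrivial train with $A\in\mathcal E(k,\epsilon)$ has $m\ge cm_*$ and $p\le C/k$. Some such train has $m\le Cm_*$ and $p\ge c/k$.*

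The proofs rest on three lemmas. The first shows that intersections among translates of the moment curve mostly obey an equation of bounded degree. The second turns this into a pulse train, and the third identifies the collisions of that train.

### A. Translates of the moment curve

Let $q$ be prime, let $r\ge2$, and put $\gamma(t)=(t,t^2,\dots,t^r)$.

**Lemma 1.** *Let $S\subseteq\mathbb F_q^r$. One can assign to each $s\in S$ a set $E_s\subseteq\mathbb F_q$ of size $O_r(|S|^{1/(r-1)})$ and linearly independent polynomials $g_s,\tilde g_s$ of degree less than $r$, with the following property. If $s+\gamma(t)=s'+\gamma(t')$, $t\notin E_s$, and $t'\notin E_{s'}$, then*
$$g_s(t)\tilde g_s(t')=g_s(t')\tilde g_s(t).\tag{2}$$

*Proof.* Choose $D=O_r(|S|^{1/(r-1)})$ with $\binom{D+r}r>|S|(rD+1)$. If $q\le rD$, take $E_s=\mathbb F_q$. So assume $q>rD$.

By counting coefficients, some nonzero polynomial $f$ of degree at most $D$ satisfies $f(s+\gamma(t))\equiv0$, as a polynomial in $t$, for all $s\in S$. Take $f$ of least degree and put $N_s(t)=\nabla f(s+\gamma(t))$. Since $0<\deg f<q$, some partial derivative of $f$ is nonzero. By minimality, $S_1=\{s:N_s\not\equiv0\}$ is nonempty.

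For $s\in S_1$, put the zeros of $N_s$ into $E_s$. The gradient vanishes on the curves indexed by $S\setminus S_1$, so they meet this curve only at parameters in $E_s$. We can therefore treat $S\setminus S_1$ separately, by induction with the same $D$, and assume $s,s'\in S_1$.

Consider the linear map $v\mapsto N_s(t)\cdot v$ from $\mathbb F_q^r$ to $\mathbb F_q[t]$, with kernel $V_s$ and image $W_s$. The coordinates of $\gamma'$ are linearly independent, and $N_s(t)\cdot\gamma'(t)\equiv0$. Hence $N_s$ is not a polynomial multiple of a constant vector, and $\dim W_s\ge2$. Choose independent $\xi,\tilde\xi$ annihilating $V_s$, and put $g_s=\xi\cdot\gamma'$ and $\tilde g_s=\tilde\xi\cdot\gamma'$.

The space $W_s$ has a basis with distinct degrees, all at most $rD<q$. The leading coefficient of its Wronskian is a nonzero multiple of the Vandermonde determinant of these degrees, so the Wronskian is nonzero. Put its at most $r^2D$ zeros into $E_s$. No nonzero member of $W_s$ then vanishes to order $r$ at a point outside $E_s$.

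Next expand
$$\Phi(t,w,y)=f\big(s+\gamma(t)-\gamma(w)+\gamma(w+y)\big)=\sum_{i\ge1}\Phi_i(t,w)y^i.$$
For $i\le r$, the polynomial $\Phi_i$ has degree at most $rD$ in $t$ and at most $r^2$ in $w$. Also $\Phi_1=N_s(t)\cdot\gamma'(w)\not\equiv0$. Write $\Phi_i=G\Psi_i$ for $i\le r$, where the $\Psi_i$ have no common factor. Over the algebraic closure, $\Psi_1$ is coprime to a generic combination of the $\Psi_i$. By Bézout's theorem on $\mathbb P^1\times\mathbb P^1$, the $\Psi_i$ have at most $2r^3D$ common zeros. Put their $t$-coordinates into $E_s$. This completes the definition of $E_s$.

Now suppose $s+\gamma(t)=s'+\gamma(t')$ with $t\notin E_s$ and $t'\notin E_{s'}$. Then $\Phi(t,t',y)=f(s'+\gamma(t'+y))\equiv0$, so $G(t,t')=0$. At $(t,t')$ the gradients of $\Phi_1,\dots,\Phi_r$ are thus all multiples of $\nabla G$. Hence, for some $(\lambda,\mu)\ne(0,0)$, the operator $\lambda\partial_t+\mu\partial_w$ kills all of them at that point. By the chain rule and $N_{s'}\cdot\gamma'\equiv0$,
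$$(\lambda\partial_t+\mu\partial_w)\Phi(t,t',y)=N_{s'}(t'+y)\cdot\big(\lambda\gamma'(t)-\mu\gamma'(t')\big).$$
The right side is a member of $W_{s'}$ vanishing to order at least $r$ at $t'$, so it is zero. Thus $\lambda\gamma'(t)-\mu\gamma'(t')\in V_{s'}$, which gives (2) with $s'$ in place of $s$. Exchanging the two curves gives (2). $\square$

### B. Construction of the pulse train

Given $h$, put $H=9\cdot2^h(h+1)$. Call $P$ *$(k,\eta)$-tame* if every $S\subset\mathbb Z$ with $|S|\le k$ admits sets $E_s,B_s\subseteq P$ for $s\in S$, with $|E_s|\le\eta d$ and $|B_s|\le H$, such that
$$(s,u)\text{ and }(s',u')\text{ collide},\quad u\notin E_s,\quad u'\notin E_{s'}\quad\Longrightarrow\quad u'\in B_s.\tag{3}$$
Arrivals $(s,u)$ with $u\in E_s$ are *exceptional*. By (3), each time carries at most $H+1$ other arrivals. It is important that $H$ does not depend on $\eta$.

**Lemma 2.** *Fix $h$ and $\eta\in(0,1)$. For every sufficiently small $\theta>0$ there is $C$ with the following property. If $1\le k\le\theta d^h$, there are an integer $r\in[2,h+1]$ with $k\le\theta d^{r-1}$ and a $(k,\eta)$-tame set $P$ of $d$ integers in $[0,Cdk)$. For each $j\le r-1$, distinct multisets of $j$ pulses have distinct sums.*

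*Proof.* Since $d^h\ge1/\theta$, we may assume that $d$ is large. Put $\eta'=\eta/(27\cdot2^h)$, and choose a prime $q\in[Kd,2Kd]$, where $K=K(h,\eta)$ is large.

Sample $d$ elements of $\mathbb F_q$ without replacement. For a nonconstant rational map $\pi:\mathbb F_q\to\mathbb P^1$ of degree at most $h$, each new element repeats an earlier value of $\pi$ with conditional probability at most $h/(K-1)$. So the probability of at least $\eta'd/2$ repeats is at most $2^d(h/(K-1))^{\eta'd/2}\le2^{-d}$. There are at most $q^{2h+2}$ maps. Hence there is a set $\Lambda$ of size $d$ in which, for every such $\pi$, at most $\eta'd$ elements share their value with another element.

Let $r\ge2$ be least with $k\le\theta d^{r-1}$. Put $\kappa=\lfloor\theta d^{r-1}/k\rfloor\in[1,d]$ and $Q=rq$. Representing $\gamma_i(t)$ in $\{0,\dots,q-1\}$, define
$$u(t)=\sum_{i<r}\gamma_i(t)Q^{i-1}+\lfloor\gamma_r(t)/\kappa\rfloor Q^{r-1},\qquad P=u(\Lambda).\tag{4}$$
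Then $u(t)<2Q^{r-1}q/\kappa\le Cdk$. A sum of $j\le r-1$ pulses produces no carries in base $Q$, so it determines the first $r-1$ power sums of the parameters modulo $q$. By Newton's identities it determines the multiset. We identify $P$ with $\Lambda$.

It remains to prove tameness. Write an integer as $s=\sum_{i\le r}s_iQ^{i-1}$, with $0\le s_i<Q$ for $i<r$ and $s_r\in\mathbb Z$. Put $\psi(s)=(s_1,\dots,s_{r-1},\kappa s_r)\bmod q$. Let $\Omega\subset\mathbb F_q^r$ be the image of the integer box $\{0,1\}^{r-1}\times(-\kappa,2\kappa)$, so that $|\Omega|\le3\cdot2^h\kappa$. Carries are $0$ or $1$ and $q\mid Q$. Hence the $\kappa$ distinct points
$$\sigma(s,t,i)=\psi(s+u(t))+(0,\dots,0,i)-\gamma(t),\qquad0\le i<\kappa,$$
all lie in $\psi(s)+\Omega$.

Given $S$ with $|S|\le k$, apply Lemma 1 to $\psi(S)+\Omega$, which has at most $3\cdot2^h\theta d^{r-1}$ points. For small $\theta$, the resulting sets $E_\sigma$ have size at most $\eta'd$. Let $B_\sigma$ be the set of roots of $\gcd(g_\sigma,\tilde g_\sigma)$, and let $\pi_\sigma=g_\sigma/\tilde g_\sigma$ in lowest terms. Add to $E_\sigma$ the set $B_\sigma$ and the elements of $\Lambda$ that share their $\pi_\sigma$-value with another. Now $|E_\sigma|\le3\eta'd$ and $|B_\sigma|\le r$. For distinct $t,t'\in\Lambda$, equation (2) gives
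$$\sigma+\gamma(t)=\sigma'+\gamma(t'),\quad t\notin E_\sigma,\quad t'\notin E_{\sigma'}\quad\Longrightarrow\quad t'\in B_\sigma.\tag{5}$$

Let $E_s$ consist of the $t\in\Lambda$ lying in $E_\sigma$ for at least $\kappa/3$ points $\sigma\in\psi(s)+\Omega$. Define $B_s$ from the $B_\sigma$ in the same way. Double counting gives $|E_s|\le\eta d$ and $|B_s|\le H$.

Suppose $(s,u(t))$ and $(s',u(t'))$ collide and neither is exceptional. For more than $\kappa/3$ values of $i$, the points $\sigma(s,t,i)$ and $\sigma(s',t',i)$ satisfy the hypotheses of (5). Hence $t'\in B_s$. $\square$

### C. Almost all collisions come from commutativity

Call a set a *cluster* if it lies in $z+jP$ for some $z\in\mathbb Z$ and $j\le h-1$, where distinct multisets of $j+1$ pulses have distinct sums. The points of a cluster correspond to monomials of degree $j$. Two of its arrivals collide exactly when the corresponding monomials of degree $j+1$ agree.

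**Lemma 3.** *Fix $h$ and $\delta\in(0,1)$. There is $C$ such that, if $Ck\le d^h$, some $(k,\delta)$-tame set $P$ of $d$ integers in $[0,Cdk)$ has the following property. Every $S\subset\mathbb Z$ with $|S|\le k$ can be partitioned into clusters so that, after at most $\delta d|S|$ arrivals are discarded, no two arrivals from different clusters collide.*

*Proof.* Put
$$\beta=\frac{\delta}{2h(H+1)},\qquad\tau_0=1,\qquad\tau_{j+1}=\frac{\beta}{(j+1)!}\Big(\frac{\beta\tau_j}{2H}\Big)^j,\qquad R=\frac H\beta+\frac1{\tau_h}.$$
The $\tau_j$ decrease. Choose $\eta\le\min\{\delta/2,\beta/(2HR)\}$, and take $P$ from Lemma 2 with $\theta<\tau_h$. By enlarging $C$ we may assume $d\ge R$.

We form clusters greedily, for $j=r-2,\dots,0$ in that order. While some translate $z+jP$ contains at least $\tau_jd^j$ unassigned points of $S$, make all its unassigned points a cluster of *level* $j$ and *root* $z$. Let $S^{(j)}$ be the points and $Z_j$ the roots of level $j$. Then $|Z_j|\le|S|/(\tau_jd^j)$. Moreover,
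$$|S^{(j)}\cap(z+(j+1)P)|<\tau_{j+1}d^{j+1}\quad\text{for every }z.\tag{6}$$
For $j=r-2$ this follows from $|S|\le\theta d^{r-1}$, and for smaller $j$ from the stopping rule. Each $s\in S^{(j)}$ equals its root plus the sum of a unique multiset $U(s)$ of $j$ pulses.

Apply tameness to $S$ and discard the exceptional arrivals. A *flag* is a pair $(s,b)$ with $b\in B_s$. Its *center* is $s-b$, and its level is that of $s$. There are at most $H|S|$ flags, and at most $d$ with any given center. A flag is *internal* if $b\in U(s)$ and *external* otherwise. It is *crowded* if at least $\beta d$ flags of its level have its center.

By (3), a remaining collision of $(s,u)$ and $(s',u')$ gives flags $(s,u')$ and $(s',u)$ with a common center $y$. These flags determine the collision. If $(s,u')$ is internal, then $y+P$ lies in the translate that defined the cluster of $s$, so $s'$ was assigned no later than $s$. If both flags are internal, then $s$ and $s'$ therefore belong to the same cluster.

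We claim that each level has at most $\beta|S|$ crowded external flags. Given the claim, we count pairs of flags with a common center. At most $H|S|\cdot h\beta d$ pairs contain an uncrowded flag, and at most $h\beta|S|\cdot d$ contain a crowded external one. So at most $\delta d|S|/2$ collisions join different clusters. Discarding one arrival from each proves the lemma.

At level $0$ there are no crowded flags, by (6) and $\tau_1=\beta$. Suppose the claim fails at a level $j\ge1$. Let $Y$ be the set of centers of crowded flags of that level, and put
$$S'=Y\cup\big(Z_j+(j-1)P\big).$$
Then $|S'|\le R|S|/d\le k$. Apply tameness to $S'$, obtaining sets $E'$ and $B'$.

For a crowded external flag $(s,b)$ of level $j$ and any $c\in U(s)$, the arrivals $(s-b,b)$ and $(s-c,c)$ of $S'$ collide at time $s$. Call the flag *good* if none of these arrivals is exceptional. In that case $b\in B'_{s-c}$ for every $c\in U(s)$. There are at most $\eta R|S|$ exceptional arrivals, and each spoils at most $H$ flags. So more than $\beta|S|/2$ flags are good, and some root $z\in Z_j$ carries at least $\beta\tau_jd^j/2$ of them.

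For $b\in P$, let $G_b\subseteq P^j$ consist of the multisets $U(s)$, each listed in nondecreasing order, for the good flags $(s,b)$ with root $z$. Deleting any coordinate maps $G_b$ into
$$\Gamma_b=\{(c_1,\dots,c_{j-1})\in P^{j-1}:b\in B'_{z+c_1+\dots+c_{j-1}}\},$$
and $\sum_b|\Gamma_b|\le Hd^{j-1}$. The Loomis–Whitney inequality [15] bounds $|G_b|^{j-1}$ by the product of the sizes of these $j$ projections. Thus $|G_b|\le|G_b|^{1/j}|\Gamma_b|$, which also holds trivially for $j=1$. Summing over $b$ shows that some $b$ has
$$|G_b|\ge(\beta\tau_jd/2H)^j.$$

For each tuple in $G_b$, the center $z-b+c_1+\dots+c_j$ lies in $Y$. Adding any of at least $\beta d$ pulses to it gives a point of $S^{(j)}$. Since $j+1\le r-1$, each point arises in at most $(j+1)!$ ways. Hence $z-b+(j+1)P$ contains at least $\tau_{j+1}d^{j+1}$ points of $S^{(j)}$, contradicting (6). $\square$

### D. Proof of Theorem 1

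Take $P$ from Lemma 3 with a parameter $\delta'\le\delta/h$, to be chosen below.

*Part (a).* A cluster $S_i$ satisfies $|S_i+P|\ge M_d(|S_i|)$. It also satisfies $|S_i+P|\ge d|S_i|/h$, since each time carries at most $h$ of its arrivals. By Lemma 3,
$$|S+P|\ge\sum_i|S_i+P|-\delta'd|S|\ge(1-\delta)\sum_i|S_i+P|.$$
Subadditivity of $M_d$ gives (a).

*Part (b).* The upper bound is the triangle inequality. For the lower bound, first let $x$ be supported on one cluster. Then $x$ corresponds to a homogeneous polynomial $\varphi$ of degree $j\le h-1$, and $Ax$ corresponds to $\chi\varphi$, where $\chi=\sum_iX_i$. Put $\partial=\sum_i\partial/\partial X_i$. We have
$$\partial^i(\chi\varphi)=i\,d\,\partial^{i-1}\varphi+\chi\,\partial^i\varphi.$$
In the $\ell_1$ norm on coefficients, $\|\partial^i(\chi\varphi)\|_1/i!\le\binom{j+1}i\|\chi\varphi\|_1$. With $b_i=\|\partial^i\varphi\|_1/i!$, it follows that
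$$db_{i-1}\le db_i+\binom{j+1}i\|\chi\varphi\|_1.$$
Summing over $1\le i\le j+1$ and using $b_{j+1}=0$ gives
$$\|Ax\|_1\ge d\|x\|_1/(2^h-1).\tag{7}$$

Now let $x$ be any $k$-sparse vector, and let $L$ be a large integer. Classify the nonzero entries by $\lfloor\log_L|x_s|\rfloor$ modulo $L$, and delete a class of mass at most $\|x\|_1/L$. What remains splits into bands $x^{(1)},x^{(2)},\dots$. Magnitudes differ by a factor of at most $L^L$ within a band, and by at least $L$ between bands.

Apply Lemma 3 to the support of one band. The discarded arrivals have total weight at most $\delta'L^Ld\|x^{(i)}\|_1$, so (7) gives
$$\|Ax^{(i)}\|_1\ge\Big(\frac1{2^h-1}-2\delta'L^L\Big)d\|x^{(i)}\|_1.$$

To combine the bands, apply tameness to the support of $x$. Removing the exceptional arrivals changes each side of the next inequality by at most $\delta'd\|x\|_1$. Afterwards each time carries at most $H+1$ terms. The terms outside the highest band present total at most $H/L$ times the largest term, and these largest terms sum to at most $d\|x\|_1$. Hence
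$$\Big\|A\sum_ix^{(i)}\Big\|_1\ge\sum_i\|Ax^{(i)}\|_1-\Big(2\delta'+\frac{2H}L\Big)d\|x\|_1.$$
Restoring the deleted class, we obtain
$$\frac{\|Ax\|_1}{d\|x\|_1}\ge\frac1{2^h-1}-\frac{2H+2}L-2\delta'(L^L+1).$$
Choosing $L$ large and then $\delta'$ small makes this at least $2^{-h}$.

*The converse.* Let $P=\{u_1,\dots,u_d\}$, and map the monomial $\prod X_i^{e_i}$ to $\sum e_iu_i$. Given a set $F$ of monomials of degree $D$, let $f(z)$ and $f^+(z)$ count the members of $F$ and $F^+$ mapped to $z$. Multiplication by $X_i$ is injective, so $f^+(z+u_i)\ge f(z)$. The level sets $T_i=\{z:f(z)\ge i\}\subseteq DP$, for $i\ge1$, therefore satisfy
$$\sum_i|T_i|=|F|,\qquad\sum_i|T_i+P|\le|F^+|.\tag{8}$$
Take $F$ attaining $M_d(\ell)$, and let $S$ be a union of disjoint translates of the $T_i$. $\square$

### E. Proof of Theorem 2

The definition of $h$ gives $1/(h+1)\le1-\epsilon<1/h$. Constants below depend only on $\epsilon$ and $\alpha$.

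*Necessity.* Taking $S=\{1,\dots,k\}$ gives $m+k-1\ge(1-\epsilon)dk$. Since $d$ is an integer exceeding $1/(1-\epsilon)$, we get $m\ge cdk$, and so $p\le C/k$.

We next find a set $F$ of $O(d^h)$ monomials of degree $D=O(1)$ with $|F^+|<(1-\epsilon)d|F|$. For large $d$ take $F=F_{h+1,2h+2}$. Sorting monomials by their first variable, and writing $N_i=\binom{d-i+h-1}h$, gives
$$|F|=\sum_{i=0}^{2h+1}N_i,\qquad|F^+|=\sum_{i=0}^{2h+1}N_i\,\frac{d+h-i}{h+1}.$$
The $N_i$-weighted mean of $i$ tends to $h+\frac12$ as $d\to\infty$, so $|F^+|<d|F|/(h+1)$ for large $d$. For the finitely many remaining $d$, take all monomials of a large degree $D$. Then $|F^+|/|F|=(d+D)/(D+1)$, which is less than $(1-\epsilon)d$ by nontriviality.

By (8), some $T_i$ has $|T_i+P|<(1-\epsilon)d|T_i|$. This set has at most $|F|$ points and diameter less than $Dm$. Since $A\in\mathcal E(k,\epsilon)$, either $n<Dm$ or $k<|F|=O(d^h)$. In the second case $m\ge cdk=\Omega(k^{1+1/h})$.

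*Length $O(k^{1+1/h})$.* Apply Theorem 1(a) with $(1-\delta)/h\ge1-\epsilon$ and $d=\lceil(Ck)^{1/h}\rceil$, enlarging $C$ so that the train is nontrivial. Its length is $O(k^{1+1/h})$ and its rate is at least $1/(Ck)$.

*Length $O(n)$.* Put $h'=\lceil\alpha/(1-\alpha)\rceil$, so that $k\le(n/k)^{h'}$. Let $H$ correspond to $h'$, and put $J=\lceil2H/\epsilon\rceil$. Let $d$ be the least multiple of $J$ exceeding $Cn/k$, with $C$ large. Lemma 2 gives a $(k,\epsilon/2)$-tame set $P\subset[0,m_0)$ with $m_0=O(n)$.

Split $P$ into $J$ equal groups, and delay the $i$th group by $i(m_0+n)$. The resulting train is nontrivial, with length $O(n)$ and rate $\Omega(1/k)$. Arrivals of $S\subseteq\{1,\dots,n\}$ from different groups cannot collide.

For each $s\in S$, keep the arrivals $(s,u)$ for which $u\notin E_s$ and the group of $u$ is disjoint from $B_s$. This keeps at least $(1-\epsilon/2-H/J)d\ge(1-\epsilon)d$ arrivals for each $s$. By (3), no two kept arrivals collide. $\square$

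## IV. RECOVERY

For $h\ge2$ the trains of Theorem 1 are far from lossless, so the usual expander guarantees do not apply. Linear programming nevertheless succeeds.

**Corollary 1.** *Fix $h\ge1$. There is $C$ such that, if $Ck\le d^h$, some train with $d$ pulses and length at most $Cdk$ has the following property. For every $n$, every $k$-sparse $x\in\mathbb R^n_+$, and every $y=Ax+\nu$, each minimizer $\hat x$ of $\|y-Ax'\|_1$ over $x'\in\mathbb R_+^n$ satisfies*
$$\|\hat x-x\|_1\le2^{h+4}\|\nu\|_1/d.$$

*Proof.* We adapt the block argument of [3]. Choose an integer $K$ and $\eta>0$ with $\eta+(H+2)/K\le2^{-h-2}$. Use the train of Theorem 1 for sparsity $K^Kk$, which we may take to be $(K^Kk,\eta)$-tame.

Put $v=\hat x-x$, extended by zeros to $\mathbb Z$, so that $\|Av\|_1\le2\|\nu\|_1$. Let $I_i$ index the $K^ik$ entries of largest magnitude. For some $0\le i<K$, the mass on $I_{i+1}\setminus I_i$ is at most $\|v\|_1/K$. Put $\ell=K^{i+1}k$ and $T=I_i+P$, so that $|T|\le d\ell/K$.

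Divide the sorted entries into blocks of size $\ell$, the first being $I_{i+1}$. By tameness, each block has at most $(\eta+(H+1)/K)d\ell$ arrivals with times in $T$. After the first block, every entry is bounded in magnitude by the mean magnitude in the preceding block. Restricting $Av$ to $T$ and using Theorem 1(b) gives
$$\|Av\|_1\ge2^{-h}d\|v_{I_i}\|_1-2^{-h-2}d\|v\|_1.$$
The vector $v$ has at most $k$ negative entries, and every column of $A$ sums to $d$. Hence
$$\|v\|_1\le\sum_sv_s+2\|v_{I_i}\|_1\le(1+2^{h+1})\frac{\|Av\|_1}d+\frac{\|v\|_1}2.$$
Rearranging gives the claim. $\square$

## V. DISCUSSION

The rate $p\asymp1/k$ identified in [1] is optimal for expansion at every fixed $\epsilon$, in the range of Theorem 2. The required length, however, changes in jumps. For long spectra it is of order $k^2$ when $\epsilon\le\frac12$, of order $k^{3/2}$ when $\frac12<\epsilon\le\frac23$, of order $k^{4/3}$ when $\frac23<\epsilon\le\frac34$, and so on. For $k\le n^\alpha$, a constant number of full flight times always suffices.

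Recovery guarantees based on lossless expansion must therefore pay $k^2$ on long spectra, but RIP-1 need not. The reason is visible in (7). The unavoidable collisions act as multiplication by $X_1+\dots+X_d$, and this operation is well conditioned on polynomials of bounded degree.

Our constants are very large, and we make no claim about practical instrument sizes or statistical optimality under Poisson noise. We also do not claim that the distortion $2^h$ is optimal. Finally, our trains are algebraic, with randomness entering only through the set $\Lambda$ in (4). We have not determined whether the Bernoulli trains of [1] attain the profile (1) at the same length.

## REFERENCES

[1] M. Moore, A. Massimino, and M. Davenport, "Randomized multi-pulse time-of-flight mass spectrometry," in *Proc. IEEE CAMSAP*, 2015.

[2] M. Ibrahimi, A. Montanari, and G. Moore, "Accelerated time-of-flight mass spectrometry," *IEEE Trans. Signal Processing*, vol. 62, 2014.

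[3] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[4] R. Bose and S. Chowla, "Theorems in the additive theory of numbers," *Comment. Math. Helv.*, vol. 37, 1962.

[5] R. Tanner, "Explicit concentrators from generalized $N$-gons," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

[6] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[7] I. Ruzsa, "Sumsets and structure," in *Combinatorial Number Theory and Additive Group Theory*. Birkhäuser, 2009.

[8] F. Macaulay, "Some properties of enumeration in the theory of modular systems," *Proc. London Math. Soc.*, vol. 26, 1927.

[9] S. Eliahou and E. Mazumdar, "Iterated sumsets and Hilbert functions," arXiv:2006.08998.

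[10] R. Quilodrán, "The joints problem in $\mathbb R^n$," *SIAM J. Discrete Math.*, vol. 23, 2010.

[11] L. Guth and N. Katz, "On the Erdős distinct distances problem in the plane," *Ann. of Math.*, vol. 181, 2015.

[12] J. Kollár, "Szemerédi–Trotter-type theorems in dimension 3," arXiv:1405.2243.

[13] L. Guth and J. Zahl, "Algebraic curves, rich points, and doubly-ruled surfaces," arXiv:1503.02173.

[14] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, 2016.

[15] L. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.
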